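\documentclass[11pt,reqno]{amsart}

\usepackage[margin=25mm,a4paper]{geometry}
\usepackage{mathtools,amssymb}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pr}{\mathbf P}
\newcommand{\Qpr}{\mathbf Q}
\newcommand{\ex}{\mathbf E}
\newcommand{\ind}{\mathds 1}
\newcommand{\real}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}
\title[Smoothness of CIR and squared Bessel processes]{Cox--Ingersoll--Ross and squared Bessel processes: the critical index of smoothness in the driving Brownian motion and in the parameters}
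\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how smoothly the Cox--Ingersoll--Ross (CIR) process and the squared Bessel process depend on the Brownian motion that drives them. For a positive initial value, any dimension $\delta>0$ and any $1<p<\infty$, we find an explicit finite index $s_*(\delta,p)$ such that the value of the process at a fixed positive time belongs to the Malliavin--Sobolev space $\DD^{s,p}$ for $s<s_*$ and does not belong to it for $s>s_*$. The borderline case $s=s_*$ is left open. The Feller condition is not assumed. For $p=2$ the index is the decay exponent of the Wiener chaos expansion. It is also the critical order of Taylor approximation in $L^p$ with respect to the initial value and to each coefficient. In particular, it measures the smoothness of the transition from the CIR process to the squared Bessel process.
\end{abstract}
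\maketitle

\section{Introduction}
\subsection{Historical background}
The square-root diffusion
\[
dX_t=(a-bX_t)\,dt+\sigma\sqrt{X_t}\,dW_t
\]
was proposed in \cite{CIR85} as a model of the short rate, and it is also the variance process of the Heston model. For $b=0$ it is a multiple of the squared Bessel process of dimension $\delta=4a/\sigma^2$. Its transition density is explicit and smooth in the coefficients. Many applications, however, need the solution along a given Brownian path. Pathwise sensitivities, Malliavin weights, perturbation series and chaos expansions all rest on differentiating $X_T$ in the coefficients or in $W$. The classical theory does not say how often this can be done, because the square root is singular at zero.

Mishura, Ralchenko and Kushnirenko \cite{MRK} view the passage $b\downarrow0$ as a phase transition and compare solutions driven by the same $W$. Under the Feller condition $\delta\ge2$ they show that a change of size $h$ in the coefficients moves the solution by $O(h)$ in $L^1$ and by $O(h^{1/2})$ in $L^2$. Their estimates raise the question of how smooth this transition is, and they are the starting point of the present work.

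Several partial answers are known. Al\`os and Ewald \cite{AE} proved that the Heston volatility is Malliavin differentiable for $\delta\ge2$, and obtained a second derivative, with some integrability, for $\delta>3$. Ould Aly \cite{OA} studied first derivatives of $X$ in the parameters. Vostrikova \cite{Vos} studied derivatives of all orders of the Bessel flow in the initial value for $\delta>1$, almost surely or in probability. Elad Altman \cite{Alt} found the critical moment $(2-\delta)^2/(4(1-\delta))$ of the first derivative in the initial value for $\delta<1$. We are not aware of earlier work that determines the order of smoothness for general $\delta$ and $p$.

\subsection{Overview of the results}
Let $X_0>0$, $T>0$, $\delta>0$ and $1<p<\infty$. We show that one number $s_*(\delta,p)$ governs the smoothness of $X_T$ in $W$ and in all the parameters. For $\delta\ge1$ it equals
\begin{equation}\label{intro}
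s_*(\delta,p)=1+\frac{\delta-1+\sqrt{(\delta-2)^2+4(\delta-1)p}}{p}.
\end{equation}
For $\delta<1$ the same formula holds when $p<\delta(4-3\delta)/(4(1-\delta))$, and otherwise $s_*=(2-\delta)^2/(4p(1-\delta))$.

The main result, Theorem~\ref{th:Mall}, states that
\[
X_T\in\DD^{s,p}\quad\text{for } s<s_*(\delta,p),\qquad X_T\notin\DD^{s,p}\quad\text{for } s>s_*(\delta,p).
\]
We do not decide the case $s=s_*$. For example, the critical dimensions for one, two and three square-integrable Malliavin derivatives are $2\sqrt2-2$, $13/10$ and $29/14$. Thus the Feller boundary $\delta=2$ is not a threshold for any of these, and no value of $\delta$ makes $X_T$ infinitely smooth. As a consequence, the mean square error of the chaos expansion truncated at order $N$ is $N^{-s_*(\delta,2)+o(1)}$.

We also prove that $X_T$ has Taylor expansions in $L^p$ with respect to the parameters with remainder $O(h^s)$ for every $s<s_*$, and that no $s>s_*$ is possible for any one of the four parameters. This applies in particular to the expansion of the CIR process around the squared Bessel process in powers of $b$.

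The proof of smoothness builds an approximate solution from a Taylor polynomial that is switched off when it becomes unreliable. The proof of non-smoothness exhibits a rare event on which one of several nearby solutions separates from all the others. Three known ideas enter. The use of a coordinate in which the coefficients satisfy a monotonicity inequality is in the spirit of \cite{CHJ}. The exponents come from the local martingales formed by powers of a Bessel process and of its derivative in the initial value, which are standard in the theory of SLE; see \cite{ABV}. Testing smoothness by mixing $W$ with an independent copy is the decoupling method of \cite{GY}.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation and introduces the index. Section~\ref{sec:taylor} establishes the Taylor expansions. Section~\ref{sec:lower} proves the matching lower bounds and determines the order of the phase transition. Section~\ref{sec:Mall} treats Malliavin regularity and the chaos expansion. The appendix lists the facts from Malliavin calculus that we use.

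\section{Preliminaries}\label{sec:prelim}
Let $W$ and $W'$ be independent Wiener processes on $(\Omega,\mathcal F,\pr)$; the second one is auxiliary. Fix $T>0$ and write $\norm{\cdot}_p$ for the norm of $L^p(\pr)$. For $\theta=(x_0,a,b,\sigma)$ in $\Theta=(0,\infty)^2\times\real\times(0,\infty)$, let $X$ be the unique strong solution of
\begin{equation}\label{CIR}
X_t=x_0+\int_0^t(a-bX_u)\,du+\sigma\int_0^t\sqrt{X_u}\,dW_u.
\end{equation}
We allow $b<0$, so that the squared Bessel case $b=0$ is an interior point. Put
\[
\delta=\frac{4a}{\sigma^2},\qquad \nu=\frac\delta2-1,\qquad c=\frac{\delta-1}2=\nu+\frac12 .
\]
The letter $C$ denotes positive constants that may change from line to line.

\subsection{Basic properties of the process}
We use the comparison theorem \cite[Proposition~5.2.18]{KS}: solutions of two equations with the same square-root diffusion coefficient, ordered initial values and ordered continuous drifts remain ordered, provided that one of the drifts is Lipschitz.

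The law of $X_t$ is a scaled Poisson mixture of gamma laws with shapes $\delta/2+j$, $j\ge0$. It follows that
\begin{equation}\label{mom}
\sup_{t\le T}\ex X_t^r<\infty\quad\text{for } r>-\delta/2,
\end{equation}
locally uniformly in $\theta$. By the It\^o formula, $R=2\sqrt X/\sigma$ satisfies
\[
dR_t=\Bigl(\frac c{R_t}-\frac b2R_t\Bigr)dt+dW_t
\]
on every time interval on which it is positive.

\subsection{The critical index}
\begin{definition}
Put $p_0=p_*=\infty$ if $\delta\ge1$, and
\[
p_*=\frac{(2-\delta)^2}{4(1-\delta)}=\frac{\nu^2}{-2c},\qquad p_0=p_*+2c=\frac{\delta(4-3\delta)}{4(1-\delta)}\qquad\text{if }\delta<1 .
\]
With $S(p)=\sqrt{\nu^2+2cp}$, define
\[
\zeta=\zeta(\delta,p)=\begin{cases}p+2c+2S(p),&p<p_0,\\ p_*,&p\ge p_0,\end{cases}
\qquad s_*(\delta,p)=\frac{\zeta(\delta,p)}p .
\]
\end{definition}
For $\delta<1$ we have $p_*>1$, $p_0>0$ and $S(p_0)=-2c$. Hence $\zeta$ is continuous in $p$, and for every $\delta$
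\begin{equation}\label{Sbig}
S(p)>\max(0,-2c)\quad\text{if } 0<p<p_0 .
\end{equation}
In particular $s_*>1$ if and only if $p<p_*$. The index enters the upper bounds through the quadratic function
\[
\Lambda(\lambda,r)=(\lambda-r+\nu)^2-\nu^2-2cr .
\]

\begin{lemma}\label{l:lambda}
Let $1<p<p_*$. There is $\lambda>0$ such that $\lambda/2-1>-\delta/2$ and, for all $r\in(p,\zeta)$, $\Lambda(\lambda,r)<0$ and $\lambda<2r$.
\end{lemma}
\begin{proof}
Put $\hat p=\min(p,p_0)$ and $\lambda=\hat p-\nu+S(\hat p)$. This is positive, since $S(\hat p)>\nu$ when $\nu>0$. One root of $\Lambda(\lambda,\cdot)$ is $\hat p$, and the sum of the roots is $2(\lambda+\nu+c)$. So the other root is $\hat p+2c+2S(\hat p)=\zeta$, and $\Lambda(\lambda,r)<0$ on $(p,\zeta)$. For such $r$ we have $(r+\nu)^2-\nu^2-2cr=r^2-r>0$ and $r+\nu>0$. Hence $\abs{\lambda-r+\nu}<r+\nu$, that is, $-2\nu<\lambda<2r$.
\end{proof}

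\section{Taylor expansions in integral norms}\label{sec:taylor}
We treat a rotation of the noise as a fifth parameter. For $\vartheta=(\theta,\varphi)\in\Theta\times\real$, let $X^\vartheta$ solve \eqref{CIR} with $W$ replaced by $W\cos\varphi+W'\sin\varphi$.

\begin{theorem}\label{th:taylor}
Let $\vartheta_0\in\Theta\times\real$ have dimension $\delta$. Let $1<p<\infty$, $0<s<s_*(\delta,p)$ and $m=\lceil s\rceil-1$. There are $C$, $h_0>0$ and a neighbourhood of $\vartheta_0$ with the following property. For every $\vartheta$ in this neighbourhood, every unit vector $v\in\real^5$ and every $t\le T$, there are random variables $\xi_1,\dots,\xi_m$ with $\norm{\xi_k}_p\le C$ such that
\begin{equation}\label{taylor}
\Bigl\lVert X^{\vartheta+hv}_t-X^\vartheta_t-\sum_{k=1}^mh^k\xi_k\Bigr\rVert_p\le C\abs h^s,\qquad \abs h\le h_0 .
\end{equation}
\end{theorem}

The proof uses the following moment inequality twice. We write $B=(W,W')$.

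\begin{lemma}\label{l:ito}
Let $r>1$, $\kappa>0$ and $C_0\ge1$. There are $K\ge1$ and $C$, depending only on these numbers, with the following property. Let $U$ be a positive continuous adapted process. Let $\Delta$ and $\omega>0$ be It\^o processes with deterministic initial values,
\[
d\Delta=(A+A')\,dt+(\Sigma+\Sigma')\cdot dB,\qquad d\omega=A''dt+\Sigma''\cdot dB .
\]
Suppose that, for some progressive process $\mathcal D\ge0$,
\begin{itemize}
\item[$(a)$] $U(\abs{A'}+\abs{A''})+\sqrt U(\abs{\Sigma'}+\abs{\Sigma''})\le C_0\omega$;
\item[$(b)$] $\Delta A+\frac12(r-1+\kappa)\abs\Sigma^2\le-\mathcal D$;
\item[$(c)$] $\mathcal D\ge\kappa K\abs\Delta\omega/U$ when $\abs\Delta>K\omega$, and $\sqrt U\abs\Sigma\le C_0\abs\Delta$ when $\abs\Delta\le K\omega$.
\end{itemize}
Then, for all $t$,
\[
\ex\abs{\Delta_t}^r+\ex\int_0^t\ind_{\abs\Delta>K\omega}\abs\Delta^{r-2}\mathcal D\,du
\le C\Bigl(\abs{\Delta_0}^r+\omega_0^r+\ex\int_0^t\frac{\omega^r}U\,du\Bigr).
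\]
\end{lemma}
\begin{proof}
Put $V=(\Delta^2+\omega^2)^{1/2}$. The drift of $V^r$ is $rV^{r-2}\mathcal Q$, where
\[
\mathcal Q=\Delta(A+A')+\omega A''+\frac{\abs{\Sigma+\Sigma'}^2+\abs{\Sigma''}^2}2+\frac{r-2}{2V^2}\bigl\lvert\Delta(\Sigma+\Sigma')+\omega\Sigma''\bigr\rvert^2 .
\]
The coefficient of $\abs\Sigma^2$ is at most $\frac12(r-1+\omega^2/V^2)$. By $(a)$, the terms linear in $\Sigma$ are at most $\frac\kappa4\abs\Sigma^2+C\omega^2/U$. Thus, with $C_1=C_1(r,\kappa,C_0)$,
\[
\mathcal Q\le\Delta A+\frac12\Bigl(r-1+\frac\kappa2+\frac{\omega^2}{V^2}\Bigr)\abs\Sigma^2+\frac{C_1V\omega}U .
\]
Choose $K\ge1$ with $K^{-2}\le\kappa/2$ and $\kappa K\ge4C_1$. If $\abs\Delta>K\omega$, then $\abs\Delta\le V\le2\abs\Delta$, and $(b)$, $(c)$ give $\mathcal Q\le-\mathcal D/2$. Otherwise $\omega\le V\le2K\omega$, and $(b)$, $(c)$ give $\mathcal Q\le C\omega^2/U$. Localization and Fatou's lemma finish the proof.
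\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:taylor}]
\emph{Step 1. Choice of exponents.}
It is enough to treat the case $p<p_*$, $1<s<s_*$. Indeed, this case gives $\norm{X^{\vartheta+hv}_t-X_t^\vartheta}_p\le C\abs h$ for all $p<p_*$. If $p\ge p_*$, H\"older's inequality and \eqref{mom} then give $\ex\abs{X^{\vartheta+hv}_t-X_t^\vartheta}^p\le C\abs h^{q}$ for every $q<p_*$.

So let $1\le m<s\le m+1$. Take $\lambda$ from Lemma~\ref{l:lambda} and choose $p'>p$ such that $q=sp'<\zeta$. The exponents
\begin{equation}\label{exps}
r\in\{p',\,q,\,q/2,\dots,q/m\}
\end{equation}
all lie in $(p,\zeta)$. For them, the strict inequalities of Lemma~\ref{l:lambda} persist for all dimensions close to that of $\vartheta_0$. We choose the neighbourhood and $h_0$ accordingly. From now on $\delta$ is the dimension at $\vartheta$, and a superscript $h$ refers to the parameter $\vartheta+hv$.

\emph{Step 2. Keeping the process away from zero.}
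Put $\gamma_t=\frac\sigma2e^{bt/2}(\cos\varphi,\sin\varphi)$. Fix a smooth nonincreasing function $g$ equal to $2$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\eps>0$, let $U^h$ solve
\begin{equation}\label{Ueq}
dU^h=\mathsf a_h(U^h)\,dt+2\sqrt{U^h}\,\gamma^h\cdot dB,\quad U^h_0=x_0^h,\qquad
\mathsf a_h(y)=\bigl(\delta^h+g(y/\eps)\bigr)\abs{\gamma^h_t}^2,
\end{equation}
and write $U=U^0$. Without the term $g$, the solution would be $\bar U^h_t=e^{b^ht}X_t^{\vartheta+hv}$. Below the level $\eps$, $U^h$ is a time-changed squared Bessel process of dimension $\delta^h+2$, so it never vanishes. By comparison it lies between $\bar U^h$ and the solution with $g$ replaced by $2$. Hence \eqref{mom} holds for $U^h$ uniformly in $\eps$. Moreover,
\[
\ex\abs{U^h_t-\bar U^h_t}\le C\int_0^T\pr(\bar U^h_u\le2\eps)\,du\to0,\qquad\eps\to0,
\]
so $U^h_t\to\bar U_t^h$ in $L^p$.

It therefore suffices to prove \eqref{taylor} for $U^h_t$, with constants independent of $\eps$. We can then take weak limits in $L^p$ of the coefficients along a sequence $\eps\to0$, and multiply by the smooth factor $e^{-b^ht}$. All constants below are independent of $\eps$, $h$, $\vartheta$, $v$ and $t$.

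\emph{Step 3. Power coordinates.}
Let $r$ be one of the exponents \eqref{exps} and put $\alpha=\lambda/(2r)\in(0,1)$. The process $G=(U^h)^\alpha$ satisfies $dG=\abs{\gamma^h}^2\beta_h(G)\,dt+\varrho(G)\gamma^h\cdot dB$, where
\[
\beta_h(y)=\alpha\bigl(\delta^h+g(y^{1/\alpha}/\eps)+2\alpha-2\bigr)y^{1-1/\alpha},\qquad \varrho(y)=2\alpha y^{1-1/(2\alpha)} .
\]
With $\iota=y^{1/\alpha}/\eps$ we have
\[
\beta_h'(y)=y^{-1/\alpha}\bigl[(\alpha-1)(\delta^h+g(\iota)+2\alpha-2)+\iota g'(\iota)\bigr],\qquad \varrho'(y)^2=(2\alpha-1)^2y^{-1/\alpha}.
\]
The terms containing $g$ are nonpositive, and direct expansion shows that
\[
(\alpha-1)(\delta+2\alpha-2)+\frac{r-1}2(2\alpha-1)^2=\frac{\Lambda(\lambda,r)}{2r}<0 .
\]
Hence, for some $\kappa_0>0$ and all $y>0$,
\begin{equation}\label{mono}
\beta_h'(y)+\tfrac12(r-1+\kappa_0)\varrho'(y)^2\le-\kappa_0y^{-1/\alpha}.
\end{equation}

\emph{Step 4. The Taylor coefficients.}
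We write the differential of any It\^o process $Z$ in the form
\[
dZ=U^{-1}Z^{[1]}dt+U^{-1/2}Z^{[2]}\cdot dB .
\]
The notation $Z\prec\omega$ means that $\abs Z+\abs{Z^{[1]}}+\abs{Z^{[2]}}\le C\omega$. Call $Z>0$ \emph{regular} if $Z\prec Z$. By the It\^o formula, $Z_1\prec\omega_1$ and $Z_2\prec\omega_2$ imply $Z_1Z_2\prec\omega_1\omega_2$. Sums, products, positive multiples and real powers of regular processes are regular. The process $U$ is regular.

For $\abs z\le1/2$ define the adapted random functions
\begin{align*}
H(h,z)&=2\sqrt{1+z}\,\gamma^h-2(1+z)\gamma,\\
F(h,z)&=\mathsf a_h(U(1+z))-(1+z)\mathsf a_0(U)-2\gamma\cdot H(h,z).
\end{align*}
They vanish at $(0,0)$. Each of their derivatives in $(h,z)$ is bounded by a deterministic constant, because the functions $y^jg^{(j)}(y)$ are bounded. If $z$ is an It\^o process with $\abs z\le1/2$, the product rule shows that $\widetilde U=U(1+z)$ satisfies
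\begin{equation}\label{defect}
d\widetilde U=\bigl(\mathsf a_h(\widetilde U)+e_1+2\gamma\cdot e_2\bigr)dt+\bigl(2\sqrt{\widetilde U}\gamma^h+\sqrt Ue_2\bigr)\cdot dB,
\end{equation}
where $e_1=z^{[1]}-F(h,z)$ and $e_2=z^{[2]}-H(h,z)$.

We now solve $e_1=e_2=0$ formally in powers of $h$. Put $P(h)=\sum_{k=1}^mh^kz_k$, and let $F_k$, $H_k$ be the coefficients of $h^k$ in the Taylor expansions of $F(h,P(h))$, $H(h,P(h))$ at $h=0$. Then
\[
F_k=\abs\gamma^2\bigl(2-\delta-g(U/\eps)+(U/\eps)g'(U/\eps)\bigr)z_k+F_k^\circ,\qquad H_k=-\gamma z_k+H_k^\circ .
\]
Here $F_k^\circ$, $H_k^\circ$ are combinations, with bounded coefficients, of monomials $\prod_{j<k}z_j^{i_j}$ with $\sum ji_j\le k$. Define $z_1,\dots,z_m$ successively by the linear equations
\[
z_k^{[1]}=F_k,\qquad z_k^{[2]}=H_k,\qquad z_1(0)=v_1/x_0,\qquad z_k(0)=0\quad(k\ge2),
\]
where $v_1$ is the $x_0$-component of $v$. Put $N=m!$ and
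\[
u_0=1,\qquad u_k=\Bigl(1+\sum_{j\le k}z_j^{2N/j}\Bigr)^{1/(2N)},\qquad u=u_m .
\]
Then $\abs{F_k^\circ}+\abs{H_k^\circ}\le Cu_{k-1}^k$ and $z_k\prec u_k^k$. It follows that every $u_k$ is regular.

We claim that, for $0\le k\le m$,
\begin{equation}\label{key}
\sup_{t\le T}\ex\bigl[u_k(t)^qU_t^{\lambda/2}\bigr]+\ex\int_0^Tu_k^qU^{\lambda/2-1}dt\le C .
\end{equation}
For $k=0$ this follows from \eqref{mom}, since $\lambda/2-1>-\delta/2$. For $k\ge1$ take $r=q/k$, $\alpha=\lambda/(2r)$ and
\[
G=U^\alpha,\qquad\Delta=Gz_k,\qquad\omega=Gu_{k-1}^k .
\]
By the product rule, $\Delta$ has the form required in Lemma~\ref{l:ito}, with
\[
A=\abs\gamma^2\beta_0'(G)\Delta,\quad\Sigma=\varrho'(G)\Delta\gamma,\quad
A'=\frac GU(F_k^\circ+2\alpha\gamma\cdot H_k^\circ),\quad\Sigma'=\frac G{\sqrt U}H_k^\circ .
\]
Condition $(a)$ holds because $\omega$ is regular. By \eqref{mono}, conditions $(b)$ and $(c)$ hold with $\mathcal D=\kappa\Delta^2/U$ and a small $\kappa>0$. On the set $\{\abs\Delta\le K\omega\}$ we have trivially $\abs\Delta^r\le C\omega^r$. So the lemma yields
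\[
\sup_{t\le T}\ex\abs{\Delta_t}^r+\ex\int_0^T\frac{\abs\Delta^r}U\,dt\le C+C\ex\int_0^Tu_{k-1}^qU^{\lambda/2-1}dt .
\]
Since $\abs\Delta^r=U^{\lambda/2}\abs{z_k}^{q/k}$ and $u_k^q\le C(u_{k-1}^q+\abs{z_k}^{q/k})$, the claim follows by induction.

\emph{Step 5. An approximate solution.}
Let $\eta\in(0,1)$ be small and let $0<\abs h\le\eta$. Until $\eta$ is fixed, the constants do not depend on it. Take a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
\[
w=\frac{\abs hu}\eta,\qquad z=\chi(w)P(h),\qquad\psi=\Bigl(\frac w{1+w}\Bigr)^{m+1},\qquad\widetilde U=U(1+z).
\]
The processes $w$ and $\psi$ are regular, and $\psi\le\min(1,w^s)$. We have $\chi(w)\prec1$, and $P(h)\prec\eta$ on $\{w\le1\}$. Hence $z\prec\eta$, and $\abs z\le1/2$ if $\eta$ is small.

Consider the defects in \eqref{defect}. On $\{w>1/2\}$ they are at most $C\eta$. On $\{w\le1/2\}$ we have $z=P(h)$, $z^{[1]}=\sum h^kF_k$ and $z^{[2]}=\sum h^kH_k$. There $\abs{P^{(j)}(h')}\le Cu^j$ for $\abs{h'}\le\abs h$, so Taylor's formula bounds the defects by $C(\abs hu)^{m+1}$. In both cases
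\begin{equation}\label{small}
\abs{e_1}+\abs{e_2}\le C\eta\psi .
\end{equation}

Now take $r=p'$, $\alpha=\lambda/(2p')$ and
\[
G=(U^h)^\alpha,\qquad\widetilde G=\widetilde U^\alpha,\qquad\Delta=G-\widetilde G,\qquad\omega=\eta\psi U^\alpha .
\]
By \eqref{defect}, \eqref{small} and the It\^o formula, condition $(a)$ of Lemma~\ref{l:ito} holds with
\[
A=\abs{\gamma^h}^2\bigl(\beta_h(G)-\beta_h(\widetilde G)\bigr),\qquad\Sigma=\bigl(\varrho(G)-\varrho(\widetilde G)\bigr)\gamma^h .
\]
Let $I$ be the interval between $G$ and $\widetilde G$. The Cauchy--Schwarz inequality and \eqref{mono} give
\[
\Delta A+\tfrac12(r-1+\kappa_0)\abs\Sigma^2\le-\kappa_0\abs{\gamma^h}^2\abs\Delta\int_Iy^{-1/\alpha}dy
\le-\frac{\kappa\abs\Delta\min(\abs\Delta,\widetilde G/2)}U\eqqcolon-\mathcal D
\]
for some $\kappa\in(0,\kappa_0]$. Also $\sqrt U\abs\Sigma\le C\abs\Delta$ whenever $\abs\Delta\le\widetilde G/2$.

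None of these constants depends on $\eta$, so neither does the number $K$ of the lemma. We now fix $\eta$ with $K\eta\le1/4$. Then $K\omega\le\widetilde G/2$, and $(c)$ holds. After decreasing $h_0$ we have $w_0\le1/2$, so that $\widetilde U_0=x_0^h$ and $\Delta_0=0$. Finally, $\omega^{p'}\le C\abs h^qu^qU^{\lambda/2}$. Lemma~\ref{l:ito} and \eqref{key} therefore give
\begin{equation}\label{Delta}
\norm{\Delta_t}_{p'}\le C\abs h^s .
\end{equation}

\emph{Step 6. Conclusion.}
Since $m<s$ and $1-\chi(w)$ vanishes for $w\le1/2$, we have
\[
\abs{U^h-\widetilde U}\le C(U^h+U)^{1-\alpha}\abs\Delta,\qquad
\abs{\widetilde U-U(1+P(h))}\le C\abs h^sUu^s,\qquad U\abs{z_k}\le Uu^s .
\]
Here $Uu^s=U^{1-\alpha}(u^qU^{\lambda/2})^{1/p'}$. Since $p'>p$, H\"older's inequality together with \eqref{mom}, \eqref{key} and \eqref{Delta} proves \eqref{taylor} for $U^h_t$, with $\xi_k=U_tz_k(t)$.
\end{proof}

\section{Lower bounds and the order of the phase transition}\label{sec:lower}
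Fix $\theta\in\Theta$. For $u\ge0$, let $X(u)$ be the value at time $T$ of the solution of \eqref{CIR} after one of five modifications: one coordinate of $\theta$ is increased by $u$, or $W_t$ is replaced by $W_t+ut$. Put
\[
\nabla_h^nX=\sum_{j=0}^n(-1)^{n-j}\binom njX(jh).
\]

\begin{theorem}\label{th:lower}
Let $1<p<\infty$, $n\ge1$ and $s>s_*(\delta,p)$. For each of the five modifications, $\norm{\nabla_h^nX}_p\ge h^s$ for all sufficiently small $h>0$.
\end{theorem}

\begin{corollary}\label{c:phase}
Fix $x_0,a,\sigma>0$ and $1<p<\infty$. Let $X^b$ solve \eqref{CIR}, let $Y=X^0$ be the squared Bessel process, and put $m=\lceil s_*\rceil-1$.
\begin{itemize}
\item[$(i)$] There are $Y^{(1)},\dots,Y^{(m)}\in L^p$ such that, for every $s<s_*(\delta,p)$,
\[
\Bigl\lVert X_T^b-Y_T-\sum_{k=1}^mb^kY^{(k)}\Bigr\rVert_p=O(b^s),\qquad b\downarrow0 .
\]
\item[$(ii)$] If $s>s_*(\delta,p)$, no polynomial in $b$ with coefficients in $L^p$ approximates $X^b_T$ in $L^p$ with error $O(b^s)$ as $b\downarrow0$.
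\end{itemize}
The same statements hold at every $\theta\in\Theta$ for the increment of each of the four parameters.
\end{corollary}
\begin{proof}
Part $(i)$ is Theorem~\ref{th:taylor}, since the coefficients of the expansion are unique and so do not depend on $s\in(m,s_*)$. If a polynomial of degree less than $n$ had error $O(b^s)$, then $\norm{\nabla_h^nX}_p=O(h^s)$. For $s>s_*$ this contradicts Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}
The event behind Theorem~\ref{th:lower} has three stages. First the $n+1$ solutions descend towards zero until their relative distance has grown from $h$ to order one. Then a sharp oscillation of $W$ folds all but the highest solution together. Finally they climb back, and the one remaining gap cannot cancel in $\nabla_h^nX$.
\end{remark}

We put the five cases in a common form. For $j=0,\dots,n$, multiply the square root of the $j$th solution by $2/\sigma_j$, where $\sigma_j$ is its diffusion parameter. If $b$ or $\sigma$ is the modified parameter, reverse the numbering. The resulting processes $R^j$ satisfy, while positive,
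\[
dR^j=f_j(R^j)\,dt+dW,\qquad f_j(y)=\frac{c_j}y-\frac{b_j}2y+d_j ,
\]
where $d_j\ge0$ and $\abs{c_j-c}+\abs{b_j-b}+d_j+\abs{R_0^j-2\sqrt{x_0}/\sigma}\le Ch$. Both $R_0^j$ and $f_j$ are nondecreasing in $j$, and for each compact $\mathcal K\subset(0,\infty)$
\begin{equation}\label{nondeg}
R^n_0-R_0^{n-1}+\min_{\mathcal K}(f_n-f_{n-1})\ge h/C_{\mathcal K}.
\end{equation}
By comparison, $R^0\le\dots\le R^n$. In the fifth case we apply the comparison theorem to consecutive solutions under the equivalent measure that removes the drift added to the lower one. The same change of measure gives pathwise uniqueness, so $(R^0,\dots,R^n)$ is a strong Markov process in all cases. Finally,
\[
\nabla_h^nX=\sum_{j=0}^nw_j(R^j_T)^2,\qquad C^{-1}\le\abs{w_j}\le C,
\]
with deterministic weights $w_j$. For $y\in[0,\infty)^{n+1}$, let $R^j(y_j)$ be the $j$th process started from $y_j$, and put
\[
\Psi(t,y)=\Bigl\lVert\sum_jw_j\,R^j_t(y_j)^2\Bigr\rVert_p .
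\]
In the rest of this section $h$ is small, and the constants do not depend on $h$ or on the starting points.

\begin{lemma}\label{l:tube}
Let $\mu\ne0$ and $\eps>0$. There are $L,\rho_0,C>0$ with the following property. Let $R=R^n(y)$ with $y>0$, let $\tau(t)=\int_0^tR_u^{-2}du$, and let $\tau_1\ge0$ satisfy $ye^{L+\max(\mu,0)\tau_1}\le\rho_0$. Then, with probability at least
\[
C^{-1}\exp\bigl\{-\bigl(\tfrac12(\mu-\nu)^2+\eps\bigr)\tau_1\bigr\},
\]
the clock $\tau$ reaches $\tau_1$ at a time $t_1\le T/4$, and $\abs{\log(R_t/y)-\mu\tau(t)}\le L$ for $t\le t_1$.
\end{lemma}
\begin{proof}
In the clock $\tau$, the process $\ell=\log(R/y)-\mu\tau$ satisfies
\[
d\ell=(\nu-\mu+o_\tau)\,d\tau+d\widehat W_\tau
\]
until $\tau_1$ or its exit from $(-L,L)$. Here $\widehat W$ is a Wiener process and $\abs{o_\tau}\le\bar o=C(h+\rho_0)$. After the exit, continue $\ell$ with $o_\tau=0$ and an independent Wiener process. Let $E$ be the event that there is no exit up to $\tau_1$, and let $\Qpr$ be the Girsanov measure that removes $o_\tau$.

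A Wiener process stays in $(-L,L)$ up to time $\tau_1$ with probability at least $e^{-\pi^2\tau_1/(8L^2)}$. The Cameron--Martin formula and H\"older's inequality thus give, for any $k>1$,
\[
e^{-\abs{\mu-\nu}L}\exp\Bigl\{-\Bigl(\frac{(\mu-\nu)^2}2+\frac{\pi^2}{8L^2}\Bigr)\tau_1\Bigr\}\le\Qpr(E)\le\pr(E)^{1-1/k}e^{(k-1)\bar o^2\tau_1/2}.
\]
Choose $L$ and $k$ large, and then $\rho_0$ and $h$ small. On $E$ we have $t_1=\int_0^{\tau_1}R^2d\tau\le\rho_0^2/(2\abs\mu)$, which is at most $T/4$ for small $\rho_0$.
\end{proof}

For $0<\eta<1/2$, $0<\kappa<\eta/8$, $r>0$ and $i\in\{0,1\}$, define the boxes
\[
\mathcal B_i(r)=\bigl\{y:\ \abs{y_j-r}\le\kappa r\text{ for }j<n,\quad\abs{y_n-(1+i\eta)r}\le\kappa r\bigr\}.
\]

\begin{lemma}\label{l:out}
Let $\mu'>\max(0,-c)$, $\eps>0$ and
\[
\lambda'=p+\frac{pc+\frac12(\mu'-\nu)^2+\eps}{\mu'}>0 .
\]
There is $\rho\in(0,1]$ with $\rho^2\le T/4$ such that, for every small $\eta$, there are $\kappa$ and $C$ with the following property. For each $M>0$ and all small $h$,
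\[
\Psi(t,y)+\Psi(t,y')\ge C^{-1}r^{\lambda'/p}
\]
whenever $h^M\le r\le\rho$, $T/4\le t\le T$, $y\in\mathcal B_0(r)$ and $y'\in\mathcal B_1(r)$.
\end{lemma}
\begin{proof}
Take $L$, $\rho_0$ from Lemma~\ref{l:tube} with slope $\mu'$, and fix a small $\rho\le\rho_0e^{-L}$. Apply that lemma to the reference process $R=R^n(r)$ with clock time $\tau_2=\log(\rho/r)/\mu'$. Require in addition that $R$ then stays in $[\rho e^{-L-1},\rho e^{L+1}]$ for a further time $T$. The conditional probability of this is bounded below, since the drift is bounded on that interval. We obtain an event $E$ with
\[
\pr(E)\ge C^{-1}\exp\bigl\{-\bigl(\tfrac12(\mu'-\nu)^2+\eps\bigr)\tau_2\bigr\}
\]
on which $\tau_2\le\tau(t)\le\tau_2+C$, and $R\le C$ and $\abs{\log(R/r)-\mu'\tau}\le C$ throughout $[0,t]$. We argue pathwise on $E$, with constants independent of $\eta$ and $\kappa$.

Let $\widetilde R$ be any of the processes $R^j(y_j)$, $R^j(y_j')$, and write $\widetilde R=R(1+z)$. The noise cancels in the difference, so, while $\abs z\le1/2$,
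\[
\frac{d(\widetilde R-R)}{d\tau}=-\Bigl(\frac{c_j}{1+z}+\frac{b_j}2R^2\Bigr)(\widetilde R-R)+O(h)R .
\]
Put $\varsigma=(\mu'+c)/2>0$. Choose $\bar z\le1/2$ so that $c_j/(1+z)\ge c-\varsigma$ for $\abs z\le\bar z$ and small $h$. Since $\int R^2d\tau\le T$, variation of constants and division by $R$ give
\[
\abs{z}\le C(\eta e^{-\varsigma\tau}+h)
\]
as long as $\abs z\le\bar z$. For small $\eta$ and $h$ the right-hand side is less than $\bar z$, so the bound holds on all of $[0,t]$. Because $r\ge h^M$, we have $h\tau(t)\le1$ for small $h$. Therefore $\int(\abs z+h)\,d\tau\le C$.

Now consider $D_j=R^j(y_j')-R^j(y_j)$, and let $z$, $z'$ correspond to these two processes. Then
\[
\frac{dD_j}{d\tau}=-\Bigl(\frac{c_j}{(1+z)(1+z')}+\frac{b_j}2R^2\Bigr)D_j .
\]
The first coefficient differs from $c$ by $O(h+\abs z+\abs{z'})$. Hence $D_j(t)$ equals $D_j(0)e^{-c\tau_2}$ times a factor in $[C^{-1},C]$. At time $t$ all the processes lie in $[C^{-1},C]$. Also $\abs{D_j(0)}\le2\kappa r$ for $j<n$, while $D_n(0)\ge\eta r/2$. Thus, on $E$,
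\[
\Bigl\lvert\sum_jw_j\bigl(R^j_t(y_j')^2-R_t^j(y_j)^2\bigr)\Bigr\rvert\ge(C^{-1}\eta-C\kappa)\,re^{-c\tau_2}.
\]
Take $\kappa$ small compared with $\eta$. The triangle inequality in $L^p$, the bound on $\pr(E)$ and the identity $e^{-\tau_2}=(r/\rho)^{1/\mu'}$ complete the proof.
\end{proof}

\begin{lemma}\label{l:fold}
Given $\eta$ and $\kappa$, there are $t_0\in(0,1]$ and $C$ with the following property. Let $0<r\le1$, $y_n=r$ and $y_j\le(1-\eta)r$ for $j<n$. Then, for each $i\in\{0,1\}$, the vector $(R^j_{t_0r^2}(y_j))_{j\le n}$ belongs to $\mathcal B_i(r)$ with probability at least $C^{-1}$.
\end{lemma}
\begin{proof}
Brownian scaling replaces $b_j$, $d_j$ by $r^2b_j$, $rd_j$. So we may assume $r=1$, provided that we use only bounds on these coefficients. Put $\kappa'=\kappa/8$ and $v=1-i\eta$. Choose $t'\le1/3$ so small that
\[
2t'\max_j\sup_{[\kappa',3]}\abs{f_j}\le\kappa',\qquad\pr\Bigl(\sup_{t\le t'}\abs{W_t}\le\kappa'\Bigr)\ge\frac34 .
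\]
With a fixed positive probability, $W_t$ stays within $\kappa'$ of $-vt/t'$ on $[0,t']$.

From time $t'$ on, each $(R^j)^2$ dominates a CIR process started from zero, whose value after time $t'$ has a gamma law. Hence there is a fixed $\rho'>0$ such that, with conditional probability at least $1/2$, both $\abs{W_t-W_{t'}}\le\kappa'$ on $[t',2t']$ and $\min_jR^j_{2t'}\ge\rho'$.

On these events $\abs{W_{2t'}+v}\le2\kappa'$, and $W$ rises by at most $4\kappa'$ on any subinterval of $[0,2t']$. In particular no $R^j$ reaches $3$. If $R^j$ visits $[0,\kappa']$, then, counting from its last visit, $R^j_{2t'}\le6\kappa'$. If it does not, then $\abs{R^j_{2t'}-(y_j-v)}\le3\kappa'$. The second alternative holds for $j=n$ when $i=1$, because $\eta-3\kappa'>\kappa'$. In all other cases $y_j\le v$. Therefore
\[
R^j_{2t'}\le6\kappa'\quad(j<n),\qquad\abs{R^n_{2t'}-i\eta}\le6\kappa' .
\]

Finally put $\kappa''=\min(\kappa',\rho'/8)$, and choose $t''\le1/3$ with $t''\max_j\sup_{[\rho'/2,3]}\abs{f_j}\le\kappa''$. With a fixed positive probability, $W_{2t'+t}-W_{2t'}$ stays within $\kappa''$ of $t/t''$ for $t\le t''$. Then every $R^j$ stays in $[\rho'/2,3]$ and increases by $1$, up to an error $2\kappa'$. This proves the lemma with $t_0=2t'+t''$.
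\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $\mu>\max(0,c)$, $\mu'>\max(0,-c)$ and $0<\eps<\mu-c$. Take $\lambda'$, $\rho$, $\eta$, $\kappa$ from Lemma~\ref{l:out}, with $\eta$ so small that $c_nx\le c+\eps$ for $1\le x\le1/(1-\eta)$ and small $h$.

By Lemma~\ref{l:out}, for each $t\in[T/4,T]$ we have $\Psi(t,\cdot)\ge(2C)^{-1}r^{\lambda'/p}$ on the whole of at least one of the two boxes. Lemma~\ref{l:fold} and the Markov property now give
\begin{equation}\label{Psi}
\Psi(t,y)^p\ge C^{-1}r^{\lambda'}\quad\text{if } T/2\le t\le T,\quad y_n=r\in[h^M,\rho],\quad\max_{j<n}y_j\le(1-\eta)r .
\end{equation}
It remains to estimate the probability of reaching such a configuration.

Take $L$, $\rho_0$ from Lemma~\ref{l:tube} with slope $-\mu$, and put $\rho_1=e^{-L}\min(\rho_0,\rho)$. With probability bounded below, $R^n$ stays in a fixed compact subset of $(0,\infty)$ during $[0,T/4]$ and ends in $[\rho_1/2,\rho_1]$. While $R^{n-1}>0$, the gap $\Gamma=R^n-R^{n-1}\ge0$ satisfies
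\begin{equation}\label{gap}
\frac{d\Gamma}{dt}=f_n(R^n)-f_n(R^{n-1})+(f_n-f_{n-1})(R^{n-1}).
\end{equation}
On this event, Gr\"onwall's inequality and \eqref{nondeg} give $h/C\le\Gamma_{T/4}\le Ch$.

Restart the clock $\tau$ of $R^n$ at time $T/4$, and consider the event of Lemma~\ref{l:tube} with slope $-\mu$ and
\[
\tau_1=\frac{\log(1/h)+C'}{\mu-c-\eps}.
\]
Let $t_*=\inf\{t\ge T/4:\Gamma_t\ge\eta R^n_t\}$. The last term of \eqref{gap} is nonnegative. So, before $t_*$,
\[
\frac{d\Gamma}{d\tau}\ge-\Bigl(c+\eps+\frac{b_n}2(R^n)^2\Bigr)\Gamma,\qquad\text{and hence}\qquad\frac\Gamma{R^n}\ge C^{-1}he^{(\mu-c-\eps)\tau}.
\]
If $C'$ is large enough, $t_*$ must occur before the clock reaches $\tau_1$. Consequently,
\[
\pr\bigl(t_*\le T/2,\ C^{-1}e^{-\mu\tau_1}\le R^n_{t_*}\le\rho\bigr)\ge C^{-1}\exp\bigl\{-\bigl(\tfrac12(\mu+\nu)^2+\eps\bigr)\tau_1\bigr\}.
\]
On this event $R^j_{t_*}\le(1-\eta)R^n_{t_*}$ for $j<n$, and $R^n_{t_*}\ge h^M$ for a fixed $M$. The strong Markov property and \eqref{Psi} yield
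\[
\ex\abs{\nabla_h^nX}^p\ge C^{-1}h^{\mathcal E},\qquad\mathcal E=\frac{\frac12(\mu+\nu)^2+\eps+\lambda'\mu}{\mu-c-\eps}.
\]

We finish by choosing the slopes. If $p<p_0$, take $\mu'=S$ and $\mu=2c+S$, where $S=S(p)$. These are admissible by \eqref{Sbig}. As $\eps\downarrow0$, we have $\lambda'\to\lambda=p-\nu+S$. Since $\zeta=\lambda+\mu+\nu$,
\[
\zeta(\mu-c)-\lambda\mu-\tfrac12(\mu+\nu)^2=\tfrac12(\mu^2-\nu^2)-c\zeta=0,
\]
and so $\mathcal E\to\zeta$. If $p\ge p_0$, then $-1/2<c<0$. Take $\mu'=1$ and let $\mu,\eps\downarrow0$. Then $\mathcal E\to\nu^2/(-2c)=p_*=\zeta$. In both cases we can make $\mathcal E<sp$, which proves the theorem.
\end{proof}

\section{Malliavin regularity and the Wiener chaos expansion}\label{sec:Mall}
We now regard $X_T=\Phi(W)$ as a functional on the Wiener space of $(W_t)_{t\le T}$. The spaces $\DD^{s,p}$, the operators $\LL$, $Q_\tau$, $J_k$ and the facts (M1)--(M3) are recalled in the appendix.

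\begin{theorem}\label{th:Mall}
Let $x_0,a,\sigma,T>0$, $b\in\real$, $1<p<\infty$ and $s>0$. Let $X$ solve \eqref{CIR} and put $\delta=4a/\sigma^2$.
\begin{itemize}
\item[$(i)$] If $s<s_*(\delta,p)$, then $X_T\in\DD^{s,p}$.
\item[$(ii)$] If $s>s_*(\delta,p)$, then $X_T\notin\DD^{s,p}$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Choose $s'\in(s,s_*)$. Apply Theorem~\ref{th:taylor} with exponent $s'$ in the direction $\varphi$ at $\varphi=0$. Take the conditional expectation given $W$, and average over $\pm\varphi$ to remove the odd powers. By (M1), $e^\tau Q_\tau\Phi$ differs from a polynomial in $\varphi^2$ by $O(\abs\varphi^{s'})$ in $L^p$, where $\cos\varphi=e^{-\tau}$. Now $\varphi^2$ is an analytic function of $\tau$ near $0$ and vanishes at $0$. Hence $Q_\tau\Phi$ differs by $O(\tau^{s'/2})$ from a polynomial in $\tau$ of degree less than $s'/2$, with coefficients in $L^p$.

For an integer $l>s'/2$, the $l$th difference annihilates this polynomial, so
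\[
\norm{(I-Q_\tau)^l\Phi}_p=\Bigl\lVert\sum_{j=0}^l(-1)^j\binom ljQ_{j\tau}\Phi\Bigr\rVert_p\le C\min(\tau^{s'/2},1).
\]
Therefore the integral $G=\int_0^\infty\tau^{-s/2-1}(I-Q_\tau)^l\Phi\,d\tau$ converges in $L^p$. A change of variable shows that $J_kG=C_{s,l}(1+k)^{s/2}J_k\Phi$ for all $k$, with $C_{s,l}>0$. Thus $\Phi=C_{s,l}^{-1}(I-\LL)^{-s/2}G\in\DD^{s,p}$.

$(ii)$ Let $\nabla_h^n$ refer to the shifts $W_t+ut$, and let $1<p'<p$. By the Cameron--Martin formula and H\"older's inequality, the shifts with $0\le u\le n$ are uniformly bounded as operators from $L^p$ to $L^{p'}$. For a smooth functional, $\nabla_h^n$ is the integral over $[0,h]^n$ of shifts of its $n$th derivative in the direction of the shift. By density and (M2), every decomposition $\Phi=\Phi_0+\Phi_1$ with $\Phi_1\in\DD^{n,p}$ therefore satisfies
\begin{equation}\label{shift}
\norm{\nabla_h^nX}_{p'}\le C\bigl(\norm{\Phi_0}_p+h^n\norm{\Phi_1}_{n,p}\bigr),\qquad0<h\le1 .
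\end{equation}

Suppose that $\Phi\in\DD^{s,p}$. Take $n=2l>s$ and $\Phi_0=(I-Q_{h^2})^l\Phi$. Then $\Phi_1$ is a linear combination of the functionals $Q_{jh^2}\Phi$, $1\le j\le l$. By (M3), $\norm{\Phi_0}_p\le Ch^s$ and $\norm{\Phi_1}_{n,p}\le Ch^{s-n}$. So $\norm{\nabla_h^nX}_{p'}\le Ch^s$, and Theorem~\ref{th:lower} forces $s\le s_*(\delta,p')$. Letting $p'\uparrow p$ gives $s\le s_*(\delta,p)$.
\end{proof}

\begin{corollary}\label{c:integer}
Let $1<p<\infty$. Put $\delta_1(p)=2\sqrt{p(p-1)}-2(p-1)$ and, for integers $k\ge2$,
\[
\delta_k(p)=\frac{N^2+4p-4}{2N+4p-4},\qquad N=(k-1)p+1 .
\]
In the setting of Theorem~\ref{th:Mall}, $X_T\in\DD^{k,p}$ if $\delta>\delta_k(p)$, and $X_T\notin\DD^{k,p}$ if $\delta<\delta_k(p)$. Moreover, $X_T\in\bigcap_{p>1}\DD^{1,p}$ if and only if $\delta\ge1$, and for $s>1$ the variable $X_T$ never belongs to $\bigcap_{p>1}\DD^{s,p}$.
\end{corollary}
\begin{proof}
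The sign of $s_*-1$ is that of $p_*-p$, which gives $\delta_1(p)$ and the criterion $\delta\ge1$. Let $k\ge2$, so that $1<\delta_k(p)<N$. For $\delta<1$ we have $\zeta\le p+1$, and so $s_*<2$. For $\delta\ge1$, solving $s_*=k$ in \eqref{intro} gives $\delta_k(p)$, and $s_*-k$ has the sign of $\delta-\delta_k(p)$. Finally, $\limsup_{p\to\infty}s_*\le1$.
\end{proof}

\begin{corollary}\label{c:chaos}
In the setting of Theorem~\ref{th:Mall},
\[
\ex\Bigl(X_T-\sum_{k\le N}J_kX_T\Bigr)^2=N^{-s_*(\delta,2)+o(1)},\qquad N\to\infty,
\]
where
\[
s_*(\delta,2)=\begin{cases}\dfrac{1+\delta+\sqrt{\delta^2+4\delta-4}}2,&\delta>2-2/\sqrt3,\\[8pt]
\dfrac{(2-\delta)^2}{8(1-\delta)},&0<\delta\le2-2/\sqrt3 .\end{cases}
\]
\end{corollary}
\begin{proof}
Put $\Phi_1=\sum_{k\le N}J_k\Phi$ and $\Phi_0=\Phi-\Phi_1$. Fix an integer $n\ge s_*(\delta,2)+1$. By Theorem~\ref{th:Mall}$(i)$, for $s<s_*(\delta,2)$,
\[
\norm{\Phi_0}_2\le CN^{-s/2},\qquad\norm{\Phi_1}_{n,2}\le CN^{(n-s)/2}.
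\]
The first inequality is the required upper bound.

For the lower bound, fix $\eps>0$ and put $h=N^{-1/2-\eps}$. Then
\[
h^n\norm{\Phi_1}_{n,2}\le Ch^sN^{-\eps}=Ch^{s+2\eps/(1+2\eps)} .
\]
Choose $s$ close to $s_*(\delta,2)$, $p'<2$ close to $2$, and $s'$ with $s_*(\delta,p')<s'<s+2\eps/(1+2\eps)$. By Theorem~\ref{th:lower} and \eqref{shift}, $\norm{\Phi_0}_2\ge C^{-1}h^{s'}$ for all large $N$. Since $s'<s_*(\delta,2)+2\eps$ and $\eps$ is arbitrary, the result follows.
\end{proof}

\begin{remark}
For $\delta=1$ we get $s_*=1+1/p$, the index of a simple kink such as that of $\abs{W_1}$. This agrees with the explicit formula for reflected Brownian motion. For integer $\delta$, the squared Bessel process has the law of the squared norm of a $\delta$-dimensional Brownian motion, which is a quadratic polynomial of that motion. The finite smoothness found here is thus a property of the one-dimensional noise in \eqref{CIR}, and it cannot be read off from the law of the process.
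\end{remark}

\section{Appendix}
\subsection{Sobolev spaces on the Wiener space}
Let $J_k$ be the projection onto the $k$th Wiener chaos; it is bounded on $L^p$ for $1<p<\infty$. Let $\LL=-\sum_kkJ_k$ be the Ornstein--Uhlenbeck operator and put $Q_\tau=e^{-\tau(I-\LL)}$. For $s\ge0$ and $1<p<\infty$,
\[
\DD^{s,p}=(I-\LL)^{-s/2}L^p,\qquad\norm\Phi_{s,p}=\norm{(I-\LL)^{s/2}\Phi}_p .
\]

\subsection{Results used in the proofs}
Let $1<p<\infty$.
\begin{itemize}
\item[(M1)] \emph{Mehler's formula} \cite[Section~1.4]{Nua}. If $\cos\varphi=e^{-\tau}$, then
\[
e^\tau Q_\tau\Phi=\ex\bigl[\Phi(W\cos\varphi+W'\sin\varphi)\mid W\bigr].
\]
\item[(M2)] \emph{Meyer's inequalities} \cite[Section~1.5]{Nua}. For an integer $n\ge1$, the norm $\norm\Phi_{n,p}$ is equivalent to the sum of the $L^p$-norms of $\Phi$ and of the Hilbert--Schmidt norms of its first $n$ Malliavin derivatives. Smooth cylindrical functionals are dense in $\DD^{n,p}$.
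\item[(M3)] \emph{Analyticity.} The Ornstein--Uhlenbeck semigroup is a symmetric Markov semigroup, so it is analytic on $L^p$ \cite[Chapter~III]{Stein}. By \cite[Theorem~2.6.13]{Pazy}, for an integer $l\ge1$, $0<\beta\le l$ and $\tau>0$, the operator norms on $L^p$ satisfy
\[
\norm{(I-\LL)^\beta Q_\tau}\le C\tau^{-\beta},\qquad\norm{(I-Q_\tau)^l(I-\LL)^{-\beta}}\le C\tau^\beta .
\]
\end{itemize}

\end{document}
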